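\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\qc}{q_{\mathrm{c}}}
\newcommand{\Qc}{Q_{\mathrm{c}}}

\begin{document}

\title{Sharp Limits on the Gain of Optimal Relay Placement\\
in Seafloor Optical Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
A seafloor optical wireless network carries sensor data to a sink through a chain of relays. For uniform traffic on a line, Inoue, Kodama, and Kimura computed the placement of $N$ relays that maximizes the throughput, and they observed numerically that it clearly outperforms constant spacing. This paper determines how large that gain can be. We assume that the link rate is a convex decreasing function of distance with non-decreasing elasticity, as it is in all the channel models of their paper. We prove that the gain is at most
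\[
\Gamma_N=\frac{2N-1}{\bigl(1\cdot3\cdots(2N-1)\bigr)^{1/N}}<e .
\]
For every $N$ and each of those channel models, $\Gamma_N$ is the exact supremum over the length of the network. For $N\ge3$, the sharp constant stays the same when both placements use optimal multipath routing, with one time-shared transmitter per relay and a sink that can receive several beams at once. Under forwarding between neighbors, we also show that the largest gain over the best placement with $k$ distinct link lengths is exactly $c_k$, where $c_1=e$ and $c_{k+1}=\exp(1-1/c_k)$. Without the elasticity condition, the sharp constant $\Gamma_N$ becomes $2N-1$.
\end{abstract}

\section{Introduction}

Optical wireless links can carry the video and LIDAR data needed for monitoring the deep sea, but their rate falls quickly with distance. A monitored area of any considerable size must therefore be served by relays, and the positions of these relays determine how much traffic the network accepts.

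Inoue, Kodama, and Kimura \cite{Inoue20} proposed the \textit{seafloor optical wireless network} (SOWN) for this purpose. In its basic form, $N$ relays lie on a segment of length $L$, and each relay passes its traffic to its neighbor on the side of the sink. Links near the sink carry more traffic than the others, so it pays to shorten them. The resulting optimization problem is non-convex, and it was solved globally in \cite{Inoue20} by a recursion combined with a bisection search.

\subsubsection*{Motivation}

The case for optimized spacing in \cite{Inoue20} rests on numerical comparisons with constant spacing. These leave open how far the gain can be pushed by using more relays, a longer network, another wavelength, or better routing. One might expect it to be unbounded. With constant spacing, the first link carries $2N-1$ times the load of the last one, and the rate of an optical link depends exponentially on its length.

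\subsubsection*{Contributions}

We show that the gain is bounded by an absolute constant, and we find its exact supremum. We keep the model of \cite{Inoue20}, with uniform traffic and a convex decreasing link rate $R(d)$. We add one condition: the \textit{elasticity} $-dR'(d)/R(d)$ is non-decreasing in the distance $d$. All the channel models of \cite{Inoue20} satisfy it, and their elasticity is unbounded.

Our first result (Theorem \ref{thm:main}) is that no placement of $N$ relays beats constant spacing by more than the factor
\begin{equation}
\Gamma_N:=\frac{2N-1}{\bigl(1\cdot3\cdots(2N-1)\bigr)^{1/N}},
\label{eq:Gamma}
\end{equation}
which increases to $e$. With ten relays, for example, the gain is below $2.5$. The bound is sharp for each channel separately: if the elasticity is unbounded, then the supremum of the gain over $L$ equals $\Gamma_N$ for every $N$. For the optical channel models, constant spacing is also the only placement whose loss stays bounded when the attenuation coefficient is an unknown positive number (Corollary \ref{cor:unknown}).

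Our second result (Theorem \ref{thm:levels}) covers the range between constant and fully optimized spacing. A placement made of at most $k$ equally spaced segments always comes within the factor $c_k$ of the optimum, where $c_1=e$ and $c_{k+1}=\exp(1-1/c_k)$. For a channel with unbounded elasticity, no smaller factor holds for all $L$ and $N$ if only $k$ distinct link lengths are allowed.

Our third result (Theorem \ref{thm:routing}) removes the restriction to forwarding between neighbors. Each relay may share its transmitter in time among any receivers, and the sink may receive several beams at once. If both placements are given their best routing, then the sharp bound is again $\Gamma_N$ for every $N\ge3$.

Finally, we show that the elasticity condition cannot be dropped, since convexity alone gives the sharp bound $2N-1$ (Theorem \ref{thm:convex}). We also obtain the sharp bound for the two-dimensional grid design of \cite{Inoue20} (Corollary \ref{cor:grid}).

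\subsubsection*{Organization}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:limits} presents the sharp bounds for forwarding between neighbors. Section \ref{sec:ext} treats general routing, general convex rates, and grids. Section \ref{sec:conclusions} concludes, and the appendices contain the longer proofs.

\section{Related works}
\label{sec:related}

The closest work is \cite{Inoue20}. Besides the algorithm, it shows that optimal spacings can be taken to increase with the distance from the sink. Lemma \ref{lem:sort} below is a version of that property with a short independent proof. No bound on the gain over constant spacing is given in \cite{Inoue20}.

A related problem arises in battery-powered sensor networks, where the energy spent per bit plays the role of $1/R(d)$ and the lifetime plays the role of the throughput. Cheng et al.\ \cite{Cheng04} and Liu and Mohapatra \cite{Liu07} studied placements on a line that equalize the energy consumption of the nodes, and they compared them with constant spacing. For a cost $d^{\gamma}$ per bit, a continuum approximation of the kind used in that line of work gives the ratio $(1+1/\gamma)^{\gamma}$. We do not claim this value, or its limit $e$, as new. Chen et al.\ \cite{Chen05} and Ganesan et al.\ \cite{Ganesan04} optimized sensor positions under other objectives and constraints. Giridhar and Kumar \cite{Giridhar05} studied the lifetime of a fixed regular array. To our knowledge, no earlier work gives the exact worst-case gain for a given $N$, or a sharp bound that holds over a general class of channels together with all routings.

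Relay placement has also been studied for a single source and destination. Chattopadhyay et al.\ \cite{Chatto12} used achievable rates of the multi-relay channel, Li et al.\ \cite{Li18} considered the energy of acoustic links, and Dogan et al.\ \cite{Dogan21} considered two relays with steerable beams. In these problems traffic does not accumulate along the line.

Several of our tools are borrowed. The routing model is the linear program of Chang and Tassiulas \cite{Chang04} with transmission time in place of energy, and it is close to the beam-scheduling program of Ezzeldin et al.\ \cite{Ezzeldin21}. Bounding a network through its most efficient hop length goes back to Bhardwaj et al.\ \cite{Bhardwaj01}. We also use Smith's interchange argument \cite{Smith56} and the argument of Borel's growth lemma (see \cite{Hayman64}). The recursion for $c_k$ comes from an elementary dynamic program for rounding a uniform variable up to $k$ levels. Our contribution there is to show that it governs relay placement for all finite networks and all channels in the class.

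\section{Model}
\label{sec:model}

All logarithms are natural, and $0\log0:=0$. The sink is at $x_0=0$ and the relays are at $0\le x_1\le\dots\le x_N=L$. A \textit{placement} is the vector $\bm d$ of spacings $d_i=x_i-x_{i-1}$. Data is generated at rate $q$ per unit length and is collected by the nearest node. With $d_{N+1}:=0$, define
\begin{equation}
w_i=\frac{d_i+d_{i+1}}2,\qquad
s_i=\sum_{n=i}^Nw_n=\frac{d_i}2+\sum_{n=i+1}^Nd_n,\qquad i=1,\dots,N.
\label{eq:s}
\end{equation}
Relay $i$ collects data at rate $qw_i$, and it sends data at rate $qs_i$ to node $i-1$. We call $s_i$ the \textit{load} of link $i$. It equals the distance from the midpoint of the link to the far end $L$.

Let $R(d)$ be the rate of a link of length $d$. As in \cite{Inoue20}, the throughput limit of a placement is
\begin{equation}
q(\bm d)=\max\{q\ge0;\ qs_i\le R(d_i),\ i=1,\dots,N\}.
\label{eq:q}
\end{equation}
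We write $h=L/N$, and we compare
\[
q^*:=\max_{\bm d}q(\bm d)
\qquad\text{with}\qquad
\qc:=q(h,\dots,h)=\frac{R(h)}{(N-1/2)h}.
\]
The first assumption below is that of \cite{Inoue20}, except that we do not need differentiability at the origin. The second is the additional one.

\begin{assumption}\label{as:convex}
The function $R:[0,\infty)\to(0,\infty)$ is continuous, convex, and strictly decreasing. It is continuously differentiable on $(0,\infty)$ and tends to zero at infinity.
\end{assumption}

\begin{assumption}\label{as:elastic}
The elasticity $\eta(d):=-dR'(d)/R(d)$ is non-decreasing on $(0,\infty)$.
\end{assumption}

Assumption \ref{as:convex} implies $\eta>0$. Assumption \ref{as:elastic} says that $\log R$ is a concave function of $\log d$. A concave function lies below its tangents, so
\begin{equation}
R(d)\le R(r)\,(d/r)^{-\eta(r)},\qquad d,r>0.
\label{eq:tangent}
\end{equation}

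The channel models of \cite{Inoue20} are
\begin{equation}
R(d)=W\log(1+S(d))\quad\text{and}\quad R(d)=WS(d),
\qquad S(d)=\frac{Ae^{-Kd^{\beta}}}{(\epsilon+d)^{\alpha}},
\label{eq:channels}
\end{equation}
where $W,A,K,\epsilon,\alpha>0$ and $0<\beta\le1$. Here $K$ is the attenuation coefficient.

\begin{lemma}\label{lem:channels}
Both functions in (\ref{eq:channels}) satisfy Assumptions \ref{as:convex} and \ref{as:elastic}, and their elasticity is unbounded.
\end{lemma}

\begin{proof}
The function $\log S$ is convex and strictly decreases to $-\infty$. Both $e^u$ and $\log(1+e^u)$ are convex and increasing in $u$, so Assumption \ref{as:convex} holds. Differentiation gives
\begin{equation}
\eta(d)=\Bigl(K\beta d^{\beta}+\frac{\alpha d}{\epsilon+d}\Bigr)\psi(d).
\label{eq:eta}
\end{equation}
In the first model $\psi(d)=(1-e^{-v})/v$ with $v=\log(1+S(d))$, and in the second $\psi(d)=1$. In both cases $\psi$ is positive and non-decreasing, while the other factor in (\ref{eq:eta}) increases to infinity.
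\end{proof}

Replacing $R(d)$ by $R(hd)/R(h)$ and dividing all lengths by $h$ preserves both assumptions, and it multiplies all throughput limits by the same number. In studying ratios we may therefore use the \textit{normalized} instance
\begin{equation}
L=N,\qquad h=1,\qquad R(1)=1,\qquad \qc=\frac1{N-1/2}.
\label{eq:normal}
\end{equation}
In a normalized instance we write $a:=\eta(1)$, so that (\ref{eq:tangent}) gives $R(d)\le d^{-a}$.

\section{Limits of placement optimization}
\label{sec:limits}

Let $G_N=\bigl(\prod_{n=1}^N(n-1/2)\bigr)^{1/N}$. Then $\Gamma_N=(N-1/2)/G_N$. In words, $\Gamma_N$ is the ratio of the largest load to the geometric mean of the loads under constant spacing.

We need three lemmas. Two of them use the error of the midpoint rule for the logarithm. For $s>0$ and $0\le d\le2s$, it is
\begin{align}
\Phi(d,s)&:=d\log s-\int_{s-d/2}^{s+d/2}\log t\,\dd t\nonumber\\
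&\phantom{:}=-\int_0^{d/2}\log\Bigl(1-\frac{t^2}{s^2}\Bigr)\dd t
=\sum_{n=1}^\infty\frac{(d/2)^{2n+1}}{n(2n+1)s^{2n}}.
\label{eq:Phi}
\end{align}
Each function $d^{2n+1}/s^{2n}$ is the perspective of a convex power. Hence $\Phi$ is jointly convex in $(d,s)$.

\begin{lemma}\label{lem:Gamma}
The sequence $G_N/N$ strictly decreases to $1/e$, and $\Gamma_N$ strictly increases to $e$. Moreover, $G_N<4N/9$ for $N\ge2$, and $\Gamma_N>2$ for $N\ge3$.
\end{lemma}

\begin{proof}
We have $\log(G_N/N)=-1+N^{-1}\sum_{n=1}^N\Phi(1,n-1/2)$, and the summands strictly decrease to zero by (\ref{eq:Phi}). This proves the claim on $G_N/N$, and hence that on $\Gamma_N=(1-1/(2N))N/G_N$. Finally, $G_2/2=\sqrt3/4<4/9$ and $\Gamma_3^3=125/15>8$.
\end{proof}

\begin{lemma}\label{lem:sort}
Under Assumption \ref{as:convex}, there are $M\le N$ and $0<d_1\le\dots\le d_M$ with sum $L$ whose loads satisfy $q^*s_i\le R(d_i)$ for $i=1,\dots,M$.
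\end{lemma}

\begin{proof}
Call a list of positive spacings with sum $L$ admissible if it satisfies these constraints. Deleting the zeros of an optimal placement gives an admissible list. Among the admissible lists with the fewest entries, choose one with the fewest inversions.

Suppose that $y:=d_i>d_{i+1}=:x$. Let $t=\sum_{n\ge i}d_n$ and $\varphi(d)=R(d)-q^*(t-d/2)$. This function is convex, $\varphi(y)\ge0$, and $x<y<x+y$. Hence $\varphi(x+y)\ge0$ or $\varphi(x)\ge0$. In the first case, merging the two links gives a shorter admissible list. In the second case, swap them. The link of length $x$ then satisfies its constraint, the load of the link of length $y$ decreases, and no other load changes. This gives an admissible list with fewer inversions. Both cases contradict our choice.
\end{proof}

The next inequality is the source of the exact constant.

\begin{lemma}\label{lem:key}
If $0\le d_1\le\dots\le d_N$ and $\sum_id_i=N$, then for every $b\ge0$,
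\begin{equation}
\sum_{i:\,d_i>0}\frac{d_i}{N}\log\bigl(s_id_i^{\,b}\bigr)\ge\log G_N.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_id_i\log d_i\ge\sum_i(d_i-1)=0$, it suffices to treat $b=0$. Put $t_i=N-x_i$, so that $d_i=t_{i-1}-t_i$ and $s_i=(t_{i-1}+t_i)/2$. On the convex set $N=t_0\ge t_1\ge\dots\ge t_{N-1}>t_N=0$, the function
\[
F(\bm t):=\sum_{i=1}^Nd_i\log s_i=\int_0^N\log t\,\dd t+\sum_{i=1}^N\Phi(d_i,s_i)
\]
is convex. Let $t_i^\circ=N-i$, which corresponds to constant spacing. For $1\le i<N$ and $n=N-i$,
\[
\frac{\partial F}{\partial t_i}(\bm t^\circ)
=\frac12\Bigl(\frac1{n-1/2}+\frac1{n+1/2}\Bigr)-\int_{n-1/2}^{n+1/2}\frac{\dd t}{t}\ge0,
\]
because $1/t$ is convex. The spacings are ascending with mean one, so $x_i\le i$, that is, $t_i\ge t_i^\circ$. Therefore
\[
F(\bm t)\ge F(\bm t^\circ)+\sum_{i=1}^{N-1}\frac{\partial F}{\partial t_i}(\bm t^\circ)(t_i-t_i^\circ)\ge F(\bm t^\circ)=N\log G_N.\qedhere
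\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $R$ satisfy Assumptions \ref{as:convex} and \ref{as:elastic}, and let $N\ge1$.
\begin{itemize}
\item[(i)] For every $L>0$, we have $q^*\le\Gamma_N\,\qc<e\,\qc$.
\item[(ii)] If $\eta$ is unbounded, then $\sup_{L>0}q^*/\qc=\Gamma_N$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
Normalize as in (\ref{eq:normal}). Take the list of Lemma \ref{lem:sort} and put $N-M$ zeros in front of it. This does not change the loads of the positive entries, which satisfy $q^*s_i\le R(d_i)\le d_i^{-a}$. Thus $\log(s_id_i^a)\le-\log q^*$ whenever $d_i>0$. Lemma \ref{lem:key} with $b=a$ gives $q^*\le1/G_N=\Gamma_N\qc$.
\end{proof}

Part (ii) is proved in Appendix \ref{app:sharp}. Table \ref{tab:values} lists some values of $\Gamma_N$.

\begin{table}[t]
\centering
\caption{The sharp constants, rounded to three decimals.}
\label{tab:values}
\begin{tabular}{|c||c|c|c|c|c|c|}
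\hline
$N$&2&3&5&10&20&$\infty$\\\hline
$\Gamma_N$&1.732&2.027&2.286&2.495&2.605&2.718\\\hline
\end{tabular}

\medskip
\begin{tabular}{|c||c|c|c|c|}
\hline
$k$&1&2&3&4\\\hline
$c_k$&2.718&1.882&1.598&1.454\\\hline
\end{tabular}
\end{table}

\begin{remark}
The placements that approach the bound are explicit:
\[
d_i=h\Bigl(1+\frac1{\eta(h)}\log\frac{G_N}{N-i+1/2}\Bigr),\qquad i=1,\dots,N,
\]
with $\eta(h)$ large. The largest gain is thus obtained by spacings that differ from $h$ by a vanishing fraction.
\end{remark}

An optimal placement depends on the attenuation coefficient, whereas constant spacing does not. The following consequence, also proved in Appendix \ref{app:sharp}, identifies $\Gamma_N$ as the exact cost of not knowing this coefficient.

\begin{corollary}\label{cor:unknown}
Fix $L$, $N$, and one of the models (\ref{eq:channels}) with all its parameters except $K$. For a placement $\bm d$ that does not depend on $K$, the quantity $\sup_{K>0}q^*/q(\bm d)$ equals $\Gamma_N$ if $\bm d=(h,\dots,h)$, and it is infinite otherwise.
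\end{corollary}

We next ask how much of the gain requires many different link lengths. Let $q^{(k)}$ be the maximum of $q(\bm d)$ over the placements whose non-zero spacings take at most $k$ distinct values. Define
\begin{equation}
\ell_1=1,\qquad \ell_{k+1}=1-e^{-\ell_k},\qquad c_k=e^{\ell_k}.
\label{eq:ell}
\end{equation}
For $x>0$, the quantity $1/(1-e^{-x})-1/x$ lies in $[1/2,1]$, and it tends to $1/2$ as $x\to0$. Hence $\ell_k$ is decreasing and
\begin{equation}
\frac1k\le\ell_k\le\frac2{k+1},\qquad c_k=1+\frac{2+o(1)}k .
\label{eq:ell-bounds}
\end{equation}

\begin{theorem}\label{thm:levels}
Let $R$ satisfy Assumptions \ref{as:convex} and \ref{as:elastic}, and let $k\ge1$.
\begin{itemize}
\item[(i)] For all $L$ and $N$, we have $q^*\le c_k\,q^{(k)}$. The throughput $q^*/c_k$ is achieved by dividing $[0,L]$ into at most $k$ segments with constant spacing in each, where any unused relays are left at $L$.
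\item[(ii)] If $\eta$ is unbounded, then $\lim_{N\to\infty}\sup_{L>0}q^*/q^{(k)}=c_k$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:levels}. By (\ref{eq:ell-bounds}), for the channels (\ref{eq:channels}) it is necessary and sufficient to allow $(2+o(1))/\delta$ link lengths in order to come within a factor $1+\delta$ of the optimum for all $L$ and $N$, as $\delta\to0$.

\section{Extensions}
\label{sec:ext}

\subsection{General routing}

Suppose now that each relay has one transmitter, which it may point at any other node and share in time among several receivers. A node may receive several beams at once. Let $f_{ij}\ge0$ be the data rate from relay $i\in\{1,\dots,N\}$ to node $j\in\{0,\dots,N\}\setminus\{i\}$. We define $Q(\bm d)$ as the largest $q$ for which there are flows with
\begin{equation}
\sum_jf_{ij}-\sum_{j\ge1}f_{ji}=qw_i,\qquad
\sum_j\frac{f_{ij}}{R(|x_i-x_j|)}\le1,\qquad i=1,\dots,N.
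\label{eq:LP}
\end{equation}
Allowing only the flows $f_{i,i-1}$ gives back (\ref{eq:q}), so $Q(\bm d)\ge q(\bm d)$. Put $Q^*=\sup_{\bm d}Q(\bm d)$ and $\Qc=Q(h,\dots,h)$.

\begin{theorem}\label{thm:routing}
Let $R$ satisfy Assumptions \ref{as:convex} and \ref{as:elastic}, and let $N\ge3$.
\begin{itemize}
\item[(i)] For every $L>0$, we have $Q^*\le\Gamma_N\Qc$. If $\eta(h)\ge1$, then even $Q^*\le\Gamma_N\qc$.
\item[(ii)] If $\eta$ is unbounded, then $\sup_{L>0}Q^*/\Qc=\Gamma_N$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:routing}. When $\eta(h)\ge1$, the theorem says that optimizing placement and routing together gains less than a factor $e$ over constant spacing with forwarding between neighbors.

\subsection{General convex rate functions}

For a normalized instance with constant spacing, the total flow into the sink is $q(N-1/2)$, and $f_{i0}\le R(i)$. Hence
\begin{equation}
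\Qc\le\frac1{N-1/2}\sum_{i=1}^NR(i).
\label{eq:sinkcut}
\end{equation}
This bound uses only $h=1$. It helps to show that Assumption \ref{as:elastic} cannot be removed from Theorem \ref{thm:main} or Theorem \ref{thm:routing}.

\begin{theorem}\label{thm:convex}
Fix $L$ and $N$. Over all $R$ that satisfy Assumption \ref{as:convex}, the suprema of $q^*/\qc$ and of $Q^*/\Qc$ both equal $2N-1$. They are approached by sums of two exponential functions.
\end{theorem}

\begin{proof}
Let $h=1$. Both ratios lie between $q^*/\Qc$ and $Q^*/\qc$.

Given a placement, let $i$ be the smallest index with $d_i\ge1$. Then $x_{i-1}\le i-1$, so $s_i\ge(N-x_{i-1})/2\ge(N-i+1)/2$. The relays $i,\dots,N$ must send a total rate of at least $qs_i$ to the nodes $0,\dots,i-1$, and each of them can contribute at most $R(1)$. Hence $Q^*\le2R(1)=(2N-1)\qc$.

For the converse, let $n\ge2$ and take
\[
R_n(d)=e^{-n(d-1)}+n^{-1}e^{-n^3(d-1)},
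\]
with $d_i=1-n^{-2}$ for $i<N$ and $d_N=1+(N-1)n^{-2}$. Then $R_n(d_i)\ge e^n/n$ for $i<N$, while $R_n(d_N)\ge e^{-(N-1)/n}$ and $s_N\to1/2$. Thus $\liminf_nq^*\ge2$. On the other hand, (\ref{eq:sinkcut}) gives $\limsup_n\Qc\le1/(N-1/2)$.
\end{proof}

\subsection{The two-dimensional grid}

The two-dimensional design of \cite{Inoue20} covers $[0,L]\times[0,H]$ by a grid with horizontal spacings $\bm d=(d_1,\dots,d_n)$ and vertical spacings $\bm d'=(d'_1,\dots,d'_m)$. Data moves along its row to the first column, and then along that column to the sink. The widest strip served by a row has width $\omega(\bm d')=\max_{1\le j\le m}(d'_j+d'_{j+1})/2$, where $d'_{m+1}=0$. The throughput limit per unit area is therefore\footnote{In the displayed problem ($\mathrm{U_{2D}}$) of \cite{Inoue20}, the sums inside the loads carry a minus sign. We read this as a misprint and use the loads (\ref{eq:s}).}
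\begin{equation}
\min\bigl\{q(\bm d)/\omega(\bm d'),\ q(\bm d')/L\bigr\}.
\label{eq:grid}
\end{equation}

\begin{corollary}\label{cor:grid}
Let Assumptions \ref{as:convex} and \ref{as:elastic} hold, let $m\ge2$, and put $\theta=2\lceil m/2\rceil/m$. The maximum of (\ref{eq:grid}) is at most $\max\{\theta\Gamma_n,\Gamma_m\}$ times its value for constant spacings. This factor is below $e$ for even $m$ and below $4e/3$ for odd $m$. If $\eta$ is unbounded, it is the exact supremum over $L$ and $H$.
\end{corollary}

\begin{proof}
Constant spacing has $\omega=H/m$. In general, $H=\sum_{j\text{ odd}}(d'_j+d'_{j+1})\le2\lceil m/2\rceil\omega(\bm d')$, so $\omega(\bm d')\ge H/(\theta m)$. Applying Theorem \ref{thm:main} (i) to both terms of (\ref{eq:grid}) gives the upper bound.

The value $\omega=H/(\theta m)$ is attained by constant spacing for even $m$, and by $\bm d'$ proportional to $(1,0,1,\dots,0,1)$ for odd $m$. Fix $H$ and this $\bm d'$, choose $\bm d$ optimally, and let $L\to\infty$ along the sequence of Lemma \ref{lem:steep} (i) in Appendix \ref{app:sharp}. By Theorem \ref{thm:main} (i), $Lq(\bm d)=O(R(L/n))\to0$. The first term of (\ref{eq:grid}) is thus eventually the minimum for both designs, and the ratio tends to $\theta\Gamma_n$.

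Next fix $L$ and a constant $\bm d$, choose $\bm d'$ optimally, and let $H\to\infty$ in the same way. The first term is at least $q(\bm d)/H$ and the second is $o(1/H)$, so the ratio tends to $\Gamma_m$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We determined how much can be gained by optimizing relay positions in a one-dimensional SOWN with uniform traffic. For convex rates with non-decreasing elasticity, the sharp factor over constant spacing is $\Gamma_N<e$. For $N\ge3$ it is the same under the general routing model (\ref{eq:LP}). With forwarding between neighbors and $k$ link lengths, the sharp factor over all network sizes is $c_k$.

A larger gain from placement must therefore come from outside these assumptions. Natural cases to examine are non-uniform traffic, general routing toward a sink with a single receiver, and planar layouts other than grids. We also do not know whether Theorem \ref{thm:levels} extends to general routing.

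\appendix

\section{Proofs of Theorem \ref{thm:main} (ii) and Corollary \ref{cor:unknown}}
\label{app:sharp}

Fix $N$. We call a sequence of instances satisfying Assumptions \ref{as:convex} and \ref{as:elastic} \textit{steep} if, after the normalization (\ref{eq:normal}),
\begin{equation}
a\to\infty\qquad\text{and}\qquad
\eta(e^{v/a})/a\to1\quad\text{locally uniformly in }v\in\mathbb R.
\label{eq:steep}
\end{equation}

\begin{lemma}\label{lem:steep}
\begin{itemize}
\item[(i)] If $R$ satisfies both assumptions and $\eta$ is unbounded, then there are lengths $L_\nu\to\infty$ that give a steep sequence.
\item[(ii)] For the models (\ref{eq:channels}) with $L$ fixed, letting $K\to\infty$ gives a steep sequence.
\item[(iii)] Along every steep sequence, $q^*/\qc\to\Gamma_N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\lambda(t)=\eta(e^t)$. For each integer $\nu\ge1$, there is $t\ge\nu$ such that
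\[
\lambda\bigl(t+2\nu/\lambda(t)\bigr)\le(1+1/\nu)\lambda(t).
\]
Otherwise the sequence $t_0=\nu$, $t_{j+1}=t_j+2\nu/\lambda(t_j)$ would satisfy $\lambda(t_j)\ge(1+1/\nu)^j\lambda(t_0)$. It would then be bounded while $\lambda(t_j)\to\infty$, which is impossible for a finite non-decreasing function.

For such a $t$, set $h_\nu=\exp(t+\nu/\lambda(t))$, $a=\eta(h_\nu)\ge\lambda(t)$, and $L_\nu=Nh_\nu$. For $|v|\le\nu$, both $a$ and $\eta(h_\nu e^{v/a})$ lie in $[\lambda(t),(1+1/\nu)\lambda(t)]$. Since $h_\nu\to\infty$, we obtain (\ref{eq:steep}).

(ii) By (\ref{eq:eta}), $\eta(d)/K\to\beta d^\beta$ uniformly on $[h/2,2h]$. This implies (\ref{eq:steep}).

(iii) We have $\log R(e^{v/a})=-\int_0^v\eta(e^{w/a})a^{-1}\dd w\to-v$ locally uniformly. Hence $R(1+u/a)\to e^{-u}$ for each real $u$. Put
\[
u_i=\log\frac{G_N}{N-i+1/2},\qquad d_i=1+\frac{u_i}a .
\]
Since $\sum_iu_i=0$, this is a placement when $a$ is large. Its loads tend to $N-i+1/2$, so $R(d_i)/s_i\to1/G_N$ for every $i$. Together with Theorem \ref{thm:main} (i), this gives $q^*\to1/G_N=\Gamma_N\qc$.
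\end{proof}

Parts (i) and (iii) prove Theorem \ref{thm:main} (ii). Parts (ii) and (iii), with Theorem \ref{thm:main} (i), prove Corollary \ref{cor:unknown} for constant spacing. Any other normalized placement has some $d_i>1$, and then $q(\bm d)\le R(d_i)/s_i\le2d_i^{-a}\to0$ as $K\to\infty$. Since $q^*\ge1/(N-1/2)$, the ratio is unbounded. \qed

\section{Proof of Theorem \ref{thm:levels}}
\label{app:levels}

Both parts use the identity
\begin{equation}
\int_0^T\min\{\ell,\log(T/s)\}\,\dd s=\int_0^\ell Te^{-u}\dd u=T(1-e^{-\ell}),
\qquad T,\ell>0.
\label{eq:identity}
\end{equation}

We begin with (i). We cut an optimal placement into blocks and then give each block a single spacing. Number the links of Lemma \ref{lem:sort} from the far end, writing
\[
y_n=d_{M+1-n},\qquad z_n=\sum_{i=1}^ny_i,\qquad\sigma_n=z_n-\frac{y_n}2,\qquad z_0=0.
\]
Then $y_1\ge\dots\ge y_M>0$ and $z_M=L$. The loads $\sigma_n$ are increasing, and $q^*\sigma_n\le R(y_n)$. For $0\le m<n\le M$, define the \textit{loss} of the block $\{m+1,\dots,n\}$ as
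\[
\Lambda(m,n)=\sum_{i=m+1}^ny_i\log\frac{\sigma_n}{\sigma_i}.
\]
The term $i=n$ vanishes. Applying the midpoint inequality for the convex function $\log(\sigma_n/s)$ to the other terms, and using $z_{n-1}<\sigma_n$, we get
\begin{equation}
\Lambda(m,n)\le\int_{z_m}^{\sigma_n}\log\frac{\sigma_n}s\,\dd s.
\label{eq:loss}
\end{equation}

\begin{lemma}\label{lem:partition}
For all $k\ge1$ and $1\le n\le M$, there are indices $n=n_0>n_1>\dots>n_p=0$ with $p\le k$ such that
\begin{equation}
\sum_{r=1}^j\Lambda(n_r,n_{r-1})\le\ell_k(\sigma_n-z_{n_j}),\qquad j=1,\dots,p.
\label{eq:partition}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, (\ref{eq:loss}) gives $\Lambda(0,n)\le\sigma_n$, as required. Assume the claim for $k$, and consider $k+1$. If $n\le k+1$, we use blocks of one link each, which have zero loss.

Let $n>k+1$, and scale the lengths so that $\sigma_n=1$. Put $\tau=e^{-\ell_k}$, so that $\ell_{k+1}=1-\tau$. Let $m$ be the smallest integer with $m\ge k$ and $\sigma_{m+1}>\tau$. Then $m\le n-1$, and we take $n_1=m$. We first prove the case $j=1$ of the claim:
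\begin{equation}
\Lambda(m,n)\le\ell_{k+1}(1-z_m).
\label{eq:first}
\end{equation}
Put $x=1/(2k)$ and $t=z_m$. Since $y_{m+1}\le z_m/m\le z_m/k$, we have $\tau<\sigma_{m+1}\le(1+x)t$. Hence $\tau/(1+x)<t<1$. By (\ref{eq:loss}), $\Lambda(m,n)\le1-t+t\log t$, so it suffices to show that
\[
\chi(t):=-t\log t-\tau(1-t)\ge0.
\]
The function $\chi$ is concave and $\chi(1)=0$. At the other end of the interval,
\[
\frac{1+x}\tau\,\chi\Bigl(\frac\tau{1+x}\Bigr)
=\bigl(e^{-\ell_k}-1+\ell_k\bigr)-\bigl(x-\log(1+x)\bigr)
\ge\frac{\ell_k^2}3-\frac{x^2}2>0,
\]
where we used $1/k\le\ell_k\le1$. This proves (\ref{eq:first}). We now partition the remaining $m$ links.

\smallskip\noindent
\textbf{Case 1. $m=k$:} We make each remaining link a block. This gives $k+1$ blocks in all and adds no loss. The claim follows from (\ref{eq:first}), because $z_{n_j}\le z_m$ for $j\ge1$.

\smallskip\noindent
\textbf{Case 2. $m>k$:} The minimality of $m$ gives $\sigma_m\le\tau$. The function $g(s)=\min\{\ell_k,\log(1/s)\}$ is non-increasing, and it equals $\ell_k$ on $(0,\sigma_m]$. For $m<i\le n$, we have $\log(1/\sigma_i)=g(\sigma_i)$ and $y_i\le(y_{i-1}+y_i)/2=\sigma_i-\sigma_{i-1}$. By (\ref{eq:identity}),
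\[
\Lambda(m,n)\le\int_{\sigma_m}^1g(s)\,\dd s=\ell_{k+1}-\ell_k\sigma_m.
\]
Partition $\{1,\dots,m\}$ into at most $k$ blocks by the induction hypothesis. For $j\ge2$, the total loss of the first $j$ blocks is then at most
\[
\ell_{k+1}-\ell_k\sigma_m+\ell_k(\sigma_m-z_{n_j})
=\ell_{k+1}-\ell_kz_{n_j}\le\ell_{k+1}(1-z_{n_j}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levels} (i)]
Apply Lemma \ref{lem:partition} with $n=M$. Block $j$ has $N_j=n_{j-1}-n_j$ links, length $D_j=z_{n_{j-1}}-z_{n_j}$, and largest load $\hat\sigma_j=\sigma_{n_{j-1}}$. Block $1$ is next to the sink.

Put $q'=q^*/c_k$. Since $0<q'\hat\sigma_j<R(0)$, there is a unique $h_j>0$ with $R(h_j)=q'\hat\sigma_j$. The loads $\hat\sigma_j$ decrease with $j$. Hence $h_j$ increases with $j$, and $a_j:=\eta(h_j)>0$ is non-decreasing.

For a link $i$ in block $j$, (\ref{eq:tangent}) gives $q^*\sigma_i\le R(y_i)\le q'\hat\sigma_j(h_j/y_i)^{a_j}$. Therefore
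\[
h_j-y_i\ge y_i\log\frac{h_j}{y_i}\ge\frac{y_i}{a_j}\Bigl(\ell_k-\log\frac{\hat\sigma_j}{\sigma_i}\Bigr).
\]
Summing over the block, we get
\[
N_jh_j-D_j\ge E_j/a_j,\qquad E_j:=\ell_kD_j-\Lambda(n_j,n_{j-1}).
\]
By (\ref{eq:partition}) and $\sigma_M\le L$, every partial sum $E_1+\dots+E_j$ is non-negative. The weights $1/a_j$ are positive and non-increasing, so summation by parts shows that $\sum_{r\le j}E_r/a_r\ge0$. Thus
\begin{equation}
X_j:=\sum_{r=1}^jN_rh_r\ge L-z_{n_j},\qquad j=0,1,\dots,p.
\label{eq:reach}
\end{equation}
In particular $X_p\ge L$. Let $J$ be the first index with $X_J\ge L$.

Starting at the sink, lay $N_j$ links of length $h_j$ for $j=1,\dots,J-1$. Then lay $N_J$ links of length $(L-X_{J-1})/N_J\le h_J$. Leave all other relays at $L$, where their links have zero load. By (\ref{eq:reach}), the largest load in segment $j\le J$ is
\[
\Bigl(1-\frac1{2N_j}\Bigr)(L-X_{j-1})+\frac{\max\{L-X_j,0\}}{2N_j}
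\le z_{n_{j-1}}-\frac{D_j}{2N_j}\le\hat\sigma_j.
\]
The last step holds because $y_{n_{j-1}}$ is the shortest link of block $j$. Every link of segment $j$ has rate at least $R(h_j)=q'\hat\sigma_j$. The new placement therefore supports the throughput $q'$.
\end{proof}

For (ii), we need the matching fact about rounding.

\begin{lemma}\label{lem:round}
Let $\varphi$ be a step function on $(0,T]$ that takes at most $k$ values and satisfies $\varphi(s)\ge s$. Then $\int_0^T\log(\varphi(s)/s)\,\dd s\ge\ell_kT$.
\end{lemma}

\begin{proof}
Replacing $\varphi$ by $\min\{\varphi,T\}$, we may assume that its largest value is $T$. If $\varphi$ is constant, the integral is $T\ge\ell_kT$. This covers $k=1$. Otherwise let $t<T$ be the second largest value. Then $\varphi=T$ on $(t,T]$, and $\min\{\varphi,t\}$ satisfies the hypothesis on $(0,t]$ with $k-1$ values. By induction, the integral is at least $\ell_{k-1}t+\int_t^T\log(T/s)\,\dd s$. By (\ref{eq:identity}), this is at least $\ell_kT$.
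\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levels} (ii)]
Fix $N$, and consider the normalized steep sequence of Lemma \ref{lem:steep} (i). Let $\bm d$ attain $q^{(k)}$, and note that $q^{(k)}\ge\qc=1/(N-1/2)$. If $d_i\ge1$, then $s_i\ge1/2$, so $d_i^a\le1/R(d_i)\le2N-1$. Since the spacings have sum $N$, it follows that $d_i=1+O(1/a)$ for all $i$. Consequently,
\[
s_i\to s_i^\circ:=N-i+1/2,\qquad
a\sum_i\log d_i=a\sum_i(d_i-1)+O(1/a)\to0.
\]
Put $\hat s_i=\max\{s_j^\circ;\ d_j=d_i\}$. The constraint of the link that attains this maximum gives $q^{(k)}\le(1+o(1))d_i^{-a}/\hat s_i$. Taking the geometric mean over $i$, we obtain
\begin{equation}
q^{(k)}\le(1+o(1))\Bigl(\prod_{i=1}^N\hat s_i\Bigr)^{-1/N}.
\label{eq:qk}
\end{equation}

Let $T=N-1/2$, and define $\varphi=\hat s_i$ on $(s_i^\circ-1,s_i^\circ]\cap(0,T]$. This function satisfies the hypothesis of Lemma \ref{lem:round}. All these intervals have length one, except that the interval for $i=N$ has length $1/2$. Since $\hat s_N\ge1/2$,
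\[
\sum_{i=1}^N\log\hat s_i=\int_0^T\log\varphi(s)\,\dd s+\frac{\log\hat s_N}2
\ge T(\log T-1+\ell_k)-\frac{\log2}2.
\]
Write the right-hand side as $N\log B_N$. By (\ref{eq:qk}) and $q^*\to1/G_N$, we have $\sup_Lq^*/q^{(k)}\ge B_N/G_N$. As $N\to\infty$, $B_N/N\to e^{\ell_k-1}$ and $G_N/N\to e^{-1}$, so $B_N/G_N\to c_k$. Part (i) gives the matching upper bound.
\end{proof}

\section{Proof of Theorem \ref{thm:routing}}
\label{app:routing}

We work with normalized instances. The first lemma bounds the throughput of any placement from above, and the second bounds that of constant spacing from below.

\begin{lemma}\label{lem:potential}
Let $p_0=0,p_1,\dots,p_N$ satisfy $|p_i-p_j|\le1/R(|x_i-x_j|)$ for all $i,j$. Then
\[
Q(\bm d)\sum_{i=1}^Ns_i(p_i-p_{i-1})\le N.
\]
\end{lemma}

\begin{proof}
Multiply the conservation law in (\ref{eq:LP}) by $p_i$ and sum over $i$. This gives
\[
q\sum_iw_ip_i=\sum_{i,j}f_{ij}(p_i-p_j)\le\sum_{i,j}\frac{f_{ij}}{R(|x_i-x_j|)}\le N.
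\]
By (\ref{eq:s}), $\sum_iw_ip_i=\sum_is_i(p_i-p_{i-1})$.
\end{proof}

\begin{lemma}\label{lem:interleave}
We have $\Qc\ge R(N)$, and $\Qc\ge nR(n)/(N-1/2)$ for $n=1,\dots,N-1$.
\end{lemma}

\begin{proof}
With constant spacing, $w_i=1$ for $i<N$ and $w_N=1/2$. Sending all data directly to the sink gives the first bound.

For the second, send the data collected at relays $1,\dots,n$ directly to the sink. Split the data collected at a relay $i>n$ equally among the relays $i-n,\dots,i-1$. From there, move it $n$ nodes at a time until it is at one of the relays $1,\dots,n$, and then send it to the sink. Every hop has length at most $n$.

Besides its own data, a relay $j<N$ forwards the fraction $1/n$ of the data collected at each relay $i>\max\{j,n\}$, and nothing else. Its outgoing rate is
\[
q\Bigl(1+\frac{N-1/2-\max\{j,n\}}n\Bigr)\le\frac{q(N-1/2)}n.
\]
The outgoing rate $q/2$ of relay $N$ obeys the same bound. Hence (\ref{eq:LP}) holds when $q(N-1/2)/n\le R(n)$.
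\end{proof}

We prove part (i) of the theorem in two cases.

\smallskip\noindent
\textbf{Case 1. $a\ge1$:} Given a placement, put $p_i=\sum_{n\le i}d_n^a$. The function $d^a$ is superadditive, so $|p_i-p_j|\le|x_i-x_j|^a\le1/R(|x_i-x_j|)$. Lemma \ref{lem:potential} gives
\[
Q(\bm d)\,V(\bm d)\le1,\qquad V(\bm d):=\frac1N\sum_{i=1}^Ns_id_i^a.
\]
If $y=d_i>d_{i+1}=x$, then swapping these two spacings lowers $NV$ by $xy^a-yx^a\ge0$. To bound $V$ from below, we may thus assume that the spacings are ascending. The weighted inequality of arithmetic and geometric means, followed by Lemma \ref{lem:key} with $b=a-1$, gives
\[
V(\bm d)=\sum_{i:\,d_i>0}\frac{d_i}N\,s_id_i^{a-1}
\ge\exp\Bigl(\sum_{i:\,d_i>0}\frac{d_i}N\log\bigl(s_id_i^{a-1}\bigr)\Bigr)\ge G_N.
\]
Therefore $Q^*\le1/G_N=\Gamma_N\qc\le\Gamma_N\Qc$.

\smallskip\noindent
\textbf{Case 2. $a<1$:} Let $r$ maximize $dR(d)$ over $[0,N]$, and put $P=rR(r)$. The derivative of $dR(d)$ is $R(d)(1-\eta(d))$, which is positive on $(0,1]$. Hence $r>1$. The numbers $p_i=x_i/P$ satisfy the hypothesis of Lemma \ref{lem:potential}, and $\sum_is_id_i=N^2/2$ for every placement. Thus
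\begin{equation}
Q^*\le2P/N.
\label{eq:transport}
\end{equation}
If $r=N$, then Lemmas \ref{lem:interleave} and \ref{lem:Gamma} give $Q^*\le2R(N)\le2\Qc<\Gamma_N\Qc$.

Suppose that $r<N$, so that $R'(r)=-R(r)/r$. The intervals $[3n/4,3n/2]$ for $n=1,\dots,N-1$ cover $[3/4,3(N-1)/2]$. This range contains $r$ because $N\ge3$. Hence some $n\in\{1,\dots,N-1\}$ satisfies $|n/r-1|\le1/3$. The convexity of $R$ gives $R(n)\ge R(r)(2-n/r)$, and so
\[
nR(n)\ge P\bigl(1-(1-n/r)^2\bigr)\ge8P/9.
\]
Combining this with (\ref{eq:transport}) and Lemmas \ref{lem:interleave} and \ref{lem:Gamma}, we obtain
\[
\frac{Q^*}{\Qc}\le\frac{N-1/2}{4N/9}<\frac{N-1/2}{G_N}=\Gamma_N.
\]
This completes the proof of (i).

\smallskip
For (ii), take the steep sequence of Lemma \ref{lem:steep} (i). By (\ref{eq:sinkcut}), $\Qc/\qc\le\sum_{i=1}^Ni^{-a}\to1$. Since $Q^*\ge q^*$ and $q^*/\qc\to\Gamma_N$, part (i) shows that $Q^*/\Qc\to\Gamma_N$. \qed

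\end{document}
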